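# Optimal and exact computation of Tukey depth regions in three and higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tau$-th Tukey depth region of $n$ observations in $\mathbb R^p$ is an intersection of finitely many halfspaces. We give a deterministic algorithm that finds such halfspaces in $O(n^{p-1})$ time for every fixed $p\ge3$. Put $k=\lceil n\tau\rceil$. For 3-dimensional data the time improves to $O(n\log n+nk)$, and we prove a matching lower bound for every $k\le n/4$. For $p\ge4$ it improves to $O(n^{\lfloor p/2\rfloor}k^{\lceil p/2\rceil-1})$ whenever $k$ is at least a fixed power of $n$. This matches the worst-case number of facets for $k\le n/(p+1)$.

***Key words:*** Tukey depth; Depth regions; Exact algorithm; Optimal algorithm; Levels in arrangements

**Mathematics Subject Classification:** 62H05; 68U05; 52C35

## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^p$ have empirical distribution $F_n$. The depth of a point $x$, in the sense of Tukey (1975), is
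$$d(x,F_n)=\min_{u\ne0}\frac1n\#\{i: u^TX_i\le u^Tx\}.$$
Its upper level sets are nested convex polytopes, which play the role of quantile intervals for multivariate data. They include the convex hull of the data, the center region and the set of Tukey medians.

Statistical algorithms for these regions enumerate critical hyperplanes, which pass through $p$ observations and cut off a prescribed number of others. Paindaveine and Šiman (2012) do this by visiting cones of directions. For $p=3$, Liu (2014) moves from one pair of observations to the next, in $O(n^3\log n)$ time, and bounds the number of facets by $n(n-1)$. Liu, Mosler and Mozharovskyi (2019) extend this search to all dimensions. Fojtík et al. (2024) later found twelve points in $\mathbb R^3$ whose critical planes are not all linked through shared pairs, so that a search from one starting pair can return too large a region. They also gave an exact version that proceeds level by level.

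Faster methods come from computational geometry. For $p=3$, Agarwal, Sharir and Welzl (2008) compute a region in $O(n^{2+\eta})$ time for any $\eta>0$, and Oh and Ahn (2019) in $O(n^2\log^4n)$ time. The latter ask whether $O(n^p)$ can be beaten for $p>3$. Chan (2004) finds a single deepest point in $O(n^{p-1})$ expected time.

In this paper we obtain a halfspace description of the whole region in $O(n^{p-1})$ deterministic time, with no logarithmic factor. We also make the bound sensitive to $\tau$. In three dimensions the result is optimal in $n$ and $\tau$ together.

The algorithm repeatedly subdivides the set of directions and discards the parts whose halfspaces are already implied. A plain recursion loses a constant factor in each round. We avoid this by counting arrangement vertices, as Chazelle (1993) did for cuttings. Implied halfspaces are recognized from convex polygons in planar sections of the dual space; for $p=3$ such polygons were used by Agarwal et al. (2008). The main new ingredient, Lemma 4, shows that planar sections miss only a lower-order number of vertices in any dimension.

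Section 2 presents the algorithm and the main theorem. Section 3 compares it with earlier methods and gives the lower bounds. Section 4 concludes, and the proofs are in the Appendix.

## 2 Algorithm

Fix $p\ge3$. We assume that $n>p$ and that the observations are in general position, meaning that no $p+1$ of them lie on a hyperplane. Time is measured on the real RAM. For $\tau>0$ put
$$\mathcal D_\tau=\{x:d(x,F_n)\ge\tau\},\qquad k=\lceil n\tau\rceil,\qquad \kappa=k-1 .$$
The region is empty if $k>\lceil n/2\rceil$, so we assume $\kappa\le n/2$. Let $q(u)$ be the $k$-th smallest of the numbers $u^TX_i$.

Up to scaling, every direction lies in one of the $2^p$ facets of $\{u:\|u\|_1\le1\}$. Identify the affine hull of one such facet with $\mathbb R^{p-1}$. Each observation then gives a non-vertical hyperplane $\{(u,t):t=u^TX_i\}$ in $\mathbb R^p$. These hyperplanes are in general position: any $j$ of them meet in a $(p-j)$-flat or not at all.

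The *level* $\lambda(y)$ of a point $y=(u,t)$ is the number of hyperplanes strictly below it. Thus $\lambda(u,t)\le\kappa$ if and only if $t\le q(u)$. Let $\sigma$ be a simplex of directions, and let $V$ be a finite set of points over $\sigma$ of level at most $\kappa$. A point is *covered* if it lies in, or vertically below, $\operatorname{conv}V$. We call $V$ *sufficient* if $(u,q(u))$ is covered for every $u\in\sigma$.

**Lemma 1.** *$\mathcal D_\tau=\{x:u^Tx\ge q(u)\text{ for all }u\ne0\}$. If $V$ is sufficient, the inequalities with $u\in\sigma$ are equivalent to the inequalities $u^Tx\ge t$, $(u,t)\in V$.*

The first statement is well known (Kong and Mizera, 2012) and restates the definition. The second holds because $u^Tx-t$ is affine in $(u,t)$ and decreasing in $t$.

We now compute a sufficient set for $m$ non-vertical hyperplanes in general position, with $\kappa\le m/2$. A *prism* is a full-dimensional set of points that lie over a simplex, its *base*, and between the graphs of two affine functions, its *floor* and *roof*. Its other facets are *walls*. With each prism $\Delta$ we store the list $G_\Delta$ of hyperplanes meeting it and the number of hyperplanes below it. Levels in $\Delta$ can then be evaluated in $O(|G_\Delta|+1)$ time.

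Put $\gamma=1/(8p)$. Let $\varepsilon<\gamma/5$ be a small constant depending only on $p$, and put $b_i=m(8p\varepsilon)^i$. Round $i$ works with a family $\Pi_i$ of prisms.

**2.1.** Let $\Pi_0$ consist of one prism over $\sigma$, with its floor below and its roof above all hyperplanes. Let $V$ be the vertex set of this floor, and set $i=0$.

**2.2.** Put $b=b_i$. If $\varepsilon b<4p(p+1)$, go to Step 2.7. Otherwise divide each $\Delta\in\Pi_i$ into a bounded number of simplices, each met by at most $\varepsilon b$ hyperplanes. Add their vertices of level at most $\kappa$ to $V$. Let $P_\Delta$ be the convex hull of these vertices and the floor of $\Delta$.

**2.3.** For each 2-flat $F$ that is an intersection of $p-2$ hyperplanes, form the polygon
$$Q_F=\operatorname{conv}\bigcup\{P_\Delta\cap F:\ \Delta\in\Pi_i,\ F\cap\operatorname{int}\Delta\ne\emptyset\}.$$
Let $Q_\Delta$ be the convex hull of $P_\Delta$ and the polygons $Q_F\cap\Delta$, over all $F$ meeting $\operatorname{int}\Delta$.

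**2.4.** A set $R\subset G_\Delta$ cuts $\Delta$ into closed convex *cells*. Call $R$ a *net* if the convex hull of any $2p+2$ or fewer vertices of one cell is met by at most $\varepsilon b$ hyperplanes. For each $\Delta$, list a bounded number of nets of bounded size; *see Appendix (A.4)*.

**2.5.** For each listed net $R$, construct the *children* of $\Delta$ as follows.

- (a) A *tile* is a facet of a cell that lies in a hyperplane of $R$. It is *high* if one of its vertices has level greater than $\kappa+2\varepsilon b$. A high tile is *useful* if all its vertices have level at most $\kappa+5\varepsilon b$.
- (b) Order the vertices so that those in $Q_\Delta$ come first. Triangulate each useful tile by *pulling*: join its first vertex to the recursively triangulated facets that do not contain that vertex.
- (c) Take each resulting simplex $T$ that has a vertex outside $Q_\Delta$. Move each vertex of $T$ vertically down until it first lies in $P_\Delta$. Let $T^\downarrow$ be the prism spanned by $T$ and these points.
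- (d) Consider the hyperplane of the floor of $T^\downarrow$ and the members of $R$ meeting $T^\downarrow$. Cut the base of $T^\downarrow$ along the projections of their pairwise intersections, and triangulate. For each resulting simplex $\pi$, the part of $T^\downarrow$ over $\pi$ is a child if no high tile lies strictly below $T$ over any interior point of $\pi$.

**2.6.** For each $\Delta$, choose the listed net with the fewest children. These children form $\Pi_{i+1}$. Increase $i$ by one and return to Step 2.2.

**2.7.** Cut each $\Delta\in\Pi_i$ by all of $G_\Delta$. Add the resulting vertices of level at most $\kappa$ to $V$, and output $V$.

**Proposition 1.** *Steps 2.1–2.7 compute a sufficient set in $O(m^{p-1})$ deterministic time.*

The proof occupies Appendix (A.1)–(A.5). When $k$ is small, we first divide the directions into simplices on which only $O(k)$ observations matter. This gives our main result; *see Appendix (A.6)*.

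**Theorem 1.** *Fix $p\ge3$, and assume that the observations are in general position. For any $\tau>0$, a list of halfspaces whose intersection is exactly $\mathcal D_\tau$ can be computed deterministically within the following time bounds.*

*(a) $O(n^{p-1})$ in every case.*

*(b) $O(n\log n+nk)$ if $p=3$. The list then has $O(nk)$ members.*

*(c) $O(n^{\lfloor p/2\rfloor}k^{\lceil p/2\rceil-1}\Lambda^{c})$ if $p\ge4$, where $\Lambda=\log(2n)/\log(2k)$ and $c$ depends only on $p$.*

The factor $\Lambda^c$ is constant when $k\ge n^\eta$ for a fixed $\eta>0$. The list may contain redundant halfspaces, and $\mathcal D_\tau$ may be empty or of lower dimension.

**Corollary 1.** *For $p=3$, the region $\mathcal D_\tau$ has $O(nk)$ facets, and all its vertices, edges and facets can be computed in $O(nk\log n)$ time. For every $p\ge3$, one can test $\mathcal D_\tau$ for emptiness, or minimize a linear function over it, in $O(n^{p-1})$ deterministic time.*

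## 3 Comparisons

### 3.1 Earlier algorithms

The table lists running times. All comparisons here are theoretical.

| Method | Dimension | Time | Output |
|---|---|---|---|
| Liu (2014) | $3$ | $O(n^3\log n)$ | halfspaces, possibly incomplete |
| Liu et al. (2019), exhaustive version | any | $O(n^p\log n)$ | halfspaces |
| Full dual arrangement | any | $O(n^p)$ | halfspaces |
| Agarwal et al. (2008) | $3$ | $O(n^{2+\eta})$ | polytope |
| Oh and Ahn (2019) | $3$ | $O(n^2\log^4n)$ | polytope |
| Chan (2004) | $\ge3$ | $O(n^{p-1})$ expected | one deepest point |
| Theorem 1(a) | $\ge3$ | $O(n^{p-1})$ | halfspaces |
| Theorem 1(b) | $3$ | $O(n\log n+nk)$ | halfspaces |
| Corollary 1 | $3$ | $O(nk\log n)$ | polytope |

Chan, Har-Peled and Jones (2022) obtained the dependence on $k$ in Theorem 1(c), up to logarithmic factors and in expectation, for finding one point or the largest ball in the region.

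### 3.2 Worst-case data

Agarwal et al. (2008) showed that a 3-dimensional center region can have quadratic complexity. The next result extends this to other levels and dimensions; *see Appendix (A.7)*.

**Theorem 2.** *Fix $p\ge3$ and let $1\le k\le n/(p+1)$. There are $n$ observations in general position for which $\mathcal D_\tau$ is full-dimensional and has $\Omega(n^{\lfloor p/2\rfloor}k^{\lceil p/2\rceil-1})$ facets.*

*For $p=3$, every algorithm that lists halfspaces with intersection $\mathcal D_\tau$, using the four arithmetic operations, comparisons and random bits, needs $\Omega(n\log n+nk)$ expected time in the worst case.*

Hence Theorem 1(b) is optimal for every $k\le n/4$. Theorem 1(c) is optimal for $n^\eta\le k\le n/(p+1)$, and Theorem 1(a) is optimal for every fixed $\tau<1/(p+1)$.

## 4 Concluding remarks

We have determined the worst-case cost of describing a Tukey depth region by halfspaces, for all $k\le n/4$ in three dimensions and for $n^\eta\le k\le n/(p+1)$ in higher dimensions.

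Two gaps remain. For $p=3$, passing from the halfspaces to the vertices and edges costs a logarithmic factor that we cannot remove. For $p\ge4$ and very small $k$, the preliminary division of the directions costs the factor $\Lambda^c$. The constants in our analysis are large, and we have not implemented the algorithm.

## Appendix

### (A.1) Tools

A point is *$c$-close* to a set if some segment joining it to the set meets at most $c$ hyperplanes of the arrangement in question. We use two elementary facts.

- A hyperplane that misses a connected set also misses its convex hull.
- Each simplex of a pulling triangulation is spanned by the first vertices of the faces in a flag $f_0\subset f_1\subset\cdots$, so $f_0$ is its last vertex. In our arrangements each vertex lies on boundedly many hyperplanes. It is therefore the last vertex of $O(1)$ simplices.

In Lemmas 2–4, all implied constants depend on $p$ only.

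**Lemma 2.** *Let $G$ be a list of $N$ hyperplanes in $\mathbb R^e$, $e\le p$, and let $0<\varepsilon\le1/4$. Draw $s(\varepsilon)=\lceil A\varepsilon^{-1}\log(1/\varepsilon)\rceil$ members independently and uniformly, where $A=A(p)$ is large. With probability at least $3/4$, every convex hull $Y$ of at most $2p+2$ points has the following properties.*

*(i) If no drawn hyperplane strictly separates two points of $Y$, then at most $\varepsilon N/4$ members of $G$ do.*

*(ii) If at most $9p\varepsilon N$ members of $G$ meet $Y$, then $O(\log(1/\varepsilon))$ drawn hyperplanes do.*

This is the relative approximation theorem (Li, Long and Srinivasan, 2001; Har-Peled and Sharir, 2011), applied to two families of bounded VC-dimension. A hyperplane that meets $Y$ without strictly separating two of its points contains one of the points spanning $Y$. In general position there are at most $2p(p+1)$ such hyperplanes.

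**Lemma 3.** *Consider at most $r$ hyperplanes in $\mathbb R^e$, $2\le e\le p$, a compact convex set $C$, and $c\ge2$.*

*(a) $O(c^er^{e-1}\log r)$ vertices are $c$-close to $\partial C$.*

*(b) If $e=2$, then $O(cr)$ vertices outside $C$ are $c$-close to $C$.*

*(c) If no hyperplane meets $C$, then $O(c^er^{\lfloor e/2\rfloor})$ vertices are $c$-close to $C$.*

*Proof.* We use the method of Clarkson and Shor (1989). Keep each hyperplane with probability $1/c$. Fix a counted vertex, its segment, and $e$ hyperplanes defining it. With probability at least $c^{-e}/4$, these $e$ hyperplanes are kept and no other kept hyperplane meets the segment. The vertex then belongs to a closed cell of the sample that meets $\partial C$ in case (a), or $C$ in cases (b) and (c).

For a sample of size $r'$, the number of such vertices is:

- $O(r'^{\,e-1}\log r')$ in case (a), by the zone theorem for convex surfaces (Aronov, Pellegrini and Sharir, 1993);
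- $O(r')$ in case (b), by the bound on the outer part of the zone (Raz, 2015, Lemma 2);
- $O(r'^{\lfloor e/2\rfloor})$ in case (c), by the upper bound theorem.

Cells that only touch $\partial C$ are handled by enlarging or shrinking $C$ slightly. Take expectations, using $Er'\le r/c$ in case (b) and $r'\le r$ otherwise. $\square$

### (A.2) Vertices missed by the planar sections

Put $\alpha=(p+1)^{-(p-2)}$.

**Lemma 4.** *Consider at most $r$ hyperplanes in general position in $\mathbb R^p$, and a compact convex set $P$. Count the vertices $v$ such that $v$ is $r^\alpha$-close to $P$ and no $p-2$ of the hyperplanes through $v$ have a common point in $P$. Their number is at most $r^{p-1-\alpha}(\log r)^{O(1)}$.*

*Proof.* We may assume that $r$ is large. Put $\theta_j=r^{\alpha(p+1)^j}$ for $0\le j\le p-2$, so that $\theta_{p-2}=r$. For a counted vertex $v$, take the largest $j\le p-2$ with the following property: for some set $S$ of $j$ hyperplanes through $v$, a segment from $v$ to $P\cap\bigcap S$ meets at most $\theta_j$ hyperplanes outside $S$. The value $j=0$ qualifies and $j=p-2$ does not. Assign $v$ to such a set $S$.

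Fix $S$, and work with the traces of the other hyperplanes in the flat $\Phi=\bigcap S$. Its dimension is $e=p-j\ge3$. Write $P'=P\cap\Phi$, $\theta=\theta_j$ and $\Theta=\theta_{j+1}=\theta^{p+1}$. Every $v$ assigned to $S$ has a point $x_v\in P'$ such that $[v,x_v]$ meets at most $\theta$ traces. By the maximality of $j$,
$$v\text{ is not }\Theta\text{-close to }P'\cap h\text{ for any trace }h\text{ through }v.\tag{1}$$
In particular $v\notin P'$.

Enclose $P'$ and all vertices in the interior of a large simplex in $\Phi$. Pad the list of traces to length $r$ with hyperplanes that miss it. Lemma 2, with parameter $\Theta/(4r)$, gives a sample of size $s=O((r/\Theta)\log r)$. Triangulate the cells of this sample inside the large simplex by pulling. By Lemma 2(i), each resulting simplex $\Sigma$ is met by at most $\Theta/2$ traces.

Suppose that $\Sigma$ contains an assigned vertex $v$. The segment $[v,x_v]$ meets $\partial P'$, and by Lemma 2(ii) it meets $O(\log r)$ sample hyperplanes. Only $O(1)$ sample hyperplanes meet $\Sigma$. So every vertex of $\Sigma$ is $O(\log r)$-close to $\partial P'$ in the sample. There are $O(s^{e-1})$ vertices on the boundary of the large simplex, and Lemma 3(a) counts the others. Hence at most $(r/\Theta)^{e-1}(\log r)^{O(1)}$ simplices contain an assigned vertex.

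Fix such a $\Sigma$. Let $C\subset P'$ be the convex hull of the points $x_v$ for the assigned vertices $v\in\Sigma$. Take one such $v$ and any $x\in C$. By Carathéodory's theorem, $x$ lies in the convex hull of at most $e+1$ points $x_w$. A trace meeting $[v,x]$ must meet $\Sigma$ or one of the corresponding segments $[w,x_w]$. There are at most $\Theta/2+(e+1)\theta\le\Theta$ such traces. By (1), no trace through $v$ meets $C$.

The assigned vertices in $\Sigma$ are therefore vertices of the arrangement of the at most $\Theta/2$ traces that meet $\Sigma$ and miss $C$. They are $\theta$-close to $C$. By Lemma 3(c) their number is $O(\theta^e\Theta^{\lfloor e/2\rfloor})$. This is $O(\theta^p\Theta^{e-2})$, because $e\ge3$.

There are at most $r^j$ sets $S$ of size $j$. Up to logarithmic factors, they receive at most
$$r^j\,(r/\Theta)^{e-1}\,\theta^p\Theta^{e-2}=r^{p-1}/\theta\le r^{p-1-\alpha}$$
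vertices. Summing over $j$ finishes the proof. $\square$

### (A.3) Exactness

We show that the following statements hold at the start of round $i$, with $b=b_i$.

- **(I1)** The bases of the prisms in $\Pi_i$ have disjoint interiors, and $|G_\Delta|\le b$ for each prism $\Delta$.
- **(I2)** Each floor lies in $\operatorname{conv}V$, and each point of each roof has level at least $\kappa+\gamma b$.
- **(I3)** For every $u\in\sigma$, the point $(u,q(u))$ is covered or lies in a prism of $\Pi_i$.

They hold for $i=0$, since $\kappa\le m/2$. Assume them for $i$, and fix $\Delta\in\Pi_i$ and a net $R$. After Step 2.2 we have $P_\Delta\subset Q_\Delta\subset\operatorname{conv}V$.

Every segment in a cell lies in the convex hull of at most $2p+2$ vertices of the cell. So levels within a cell differ by at most $\varepsilon b$. Consequently, all points of a high tile have level greater than $\kappa+\varepsilon b$. All points of any other tile have level at most $\kappa+3\varepsilon b$.

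*Sizes, floors and roofs.* By Step 2.2, every point of $\Delta$ of level at most $\kappa-\varepsilon b$ lies in $P_\Delta$. Thus the vertical segment from a vertex of a useful tile down to $P_\Delta$ meets at most
$$6\varepsilon b+2p\le7\varepsilon b\tag{2}$$
hyperplanes. The term $2p$ accounts for its endpoints. A hyperplane meeting $T^\downarrow$ meets $T$ or one of its $p$ vertical edges. So at most $\varepsilon b+7p\varepsilon b\le b_{i+1}$ hyperplanes meet $T^\downarrow$.

Each child lies in $\Delta$, and its floor lies in $P_\Delta$. Its roof has level greater than $\kappa+\varepsilon b=\kappa+\gamma b_{i+1}$.

*Disjointness.* Over an interior point of its base, the roof of a child lies in the lowest high tile. Two children whose bases overlap would therefore have the same tile, the same $T$ and the same $\pi$. This proves (I1) and (I2) for $i+1$.

*Coverage.* The set of $u$ satisfying (I3) for $i+1$ is closed, because $q$ is continuous. So we may assume that $u$ avoids the boundaries of all the finitely many bases and projected faces in the construction. Let $y=(u,q(u))\in\Delta$.

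Go up the vertical line over $u$ from the floor of $\Delta$. The floor point and the tiles at or below $y$ have level at most $\kappa$ there, so these tiles are not high. From one tile to the next the level rises by at most $\varepsilon b$. At the roof it exceeds $\kappa+5\varepsilon b$. Hence there is a first high tile. It lies above $y$ and has level at most $\kappa+4\varepsilon b$ over $u$, so it is useful. Let $T$ be its simplex over $u$.

If all vertices of $T$ lie in $Q_\Delta$, then $y$ is covered. The same is true if $y$ lies on or below the floor of $T^\downarrow$. Otherwise $y\in T^\downarrow$, and the floor of $T^\downarrow$ has level at most $\kappa$ over $u$. Let $\pi$ be the simplex of Step 2.5(d) containing $u$.

No member of $R$ crosses the floor of $T^\downarrow$ over $\pi$. This part of the floor thus lies in one cell and has level at most $\kappa+\varepsilon b$. So no high tile lies on or below it. By the construction of $\pi$, the tiles strictly between this floor and $T$ are the same over all interior points of $\pi$. None of them is high, as we see over $u$. The prism over $\pi$ is therefore a child, and it contains $y$. This proves (I3).

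Finally, consider Step 2.7. A point of $\Delta$ of level at most $\kappa$ lies in the relative interior of a face whose vertices all have level at most $\kappa$. It is thus covered, and the output is sufficient. $\square$

### (A.4) The nets and the number of prisms

Let $r=s(\varepsilon)$ be the sample size in Lemma 2. Call an ordered $p$-tuple from $G_\Delta$ *costly* if its hyperplanes meet in a single point of $\operatorname{int}\Delta\setminus Q_\Delta$ and some $p-2$ of them have a common point in $P_\Delta$. Let $a_\Delta$ be the number of costly tuples. We claim that
$$\sum_{\Delta\in\Pi_i}a_\Delta=O(b\,m^{p-1}).\tag{3}$$

To see this, let $v$ be the point of a costly tuple. Let $F\ni v$ be the intersection of $p-2$ of its hyperplanes that meets $P_\Delta$. Then $v\notin Q_F$, since $Q_F\cap\Delta\subset Q_\Delta$. A segment from $v$ to $P_\Delta\cap F\subset Q_F$ stays in $\Delta$, so it meets at most $b$ hyperplanes. By Lemma 3(b), each of the at most $m^{p-2}$ flats $F$ contains $O(bm)$ such points $v$. By (I1), each point is interior to only one prism. This proves (3).

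*Listing the nets.* Pad $G_\Delta$ to length $\lfloor b\rfloor$ with hyperplanes that miss $\Delta$. Fix $p-1$ entries of a tuple, and consider the condition on the remaining entry $h$ for the tuple to be costly.

The fixed entries must meet in a line, and $h$ must cross it in one of at most two intervals. In addition, $h$ may have to meet one of boundedly many sections of $P_\Delta$, each with boundedly many vertices. The condition is therefore a Boolean combination of boundedly many statements of the form "$h$ passes above, through or below a given point". The two conditions on a hyperplane in Lemma 2 have the same form.

Put $\delta=\min(\varepsilon/4,r^{-p})$. In $O(b)$ deterministic time we can compute a *$\delta$-approximation* $\mathcal A$ of bounded size for all such conditions (Matoušek, 1995). This is a sublist on which the proportion of members satisfying any one condition is within $\delta$ of the proportion on the whole list. Step 2.4 lists all nets of size at most $r$ contained in $\mathcal A$, ignoring the padding.

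*One listed net is good.* Draw $r$ members of $\mathcal A$ at random, and let $R$ be the set of those in $G_\Delta$. With probability at least $3/4$, the conclusions of Lemma 2 hold for $\mathcal A$. In that event:

- $R$ is a net, since $\varepsilon b/4+\delta b+2p(p+1)\le\varepsilon b$;
- each $T^\downarrow$, and each segment in (2), meets $O(\log r)$ members of $R$.

Next, replace uniform draws from the padded list by draws from $\mathcal A$, one coordinate at a time, as for product range spaces (Brönnimann, Chazelle and Matoušek, 1999). This shows that $p$ independent draws from $\mathcal A$ form a costly tuple with probability at most $a_\Delta/\lfloor b\rfloor^p+p\delta$. By Markov's inequality, some $R$ has the two properties above and contains only $O(r^pa_\Delta/b^p+1)$ costly tuples.

*Its children.* Let $W$ be the set of vertices of useful tiles that lie outside $Q_\Delta$. The last vertex of every simplex $T$ in Step 2.5(c) belongs to $W$. Each $T$ gives $(\log r)^{O(1)}$ children. So there are at most $|W|(\log r)^{O(1)}$ children.

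No point of $W$ lies on the floor of $\Delta$, which is contained in $P_\Delta$. None lies on the roof, by (I2) and $5\varepsilon<\gamma$. Each is joined to $P_\Delta$ by a vertical segment meeting $O(\log r)$ members of $R$. The points of $W$ are of three kinds.

1. *Points on a wall.* There are $O(r^{p-2})$ vertices on two or more walls. For any other such point, the vertical segment stays in its wall. Apply Lemma 3(a) in the wall, with $e=p-1$ and the section of $P_\Delta$. This gives $r^{p-2}(\log r)^{O(1)}$ points.
2. *Interior points defined by a costly tuple.* There are $O(r^pa_\Delta/b^p+1)$ of these.
3. *Other interior points.* For small $\varepsilon$ they are $r^\alpha$-close to $P_\Delta$. By Lemma 4 there are at most $r^{p-1-\alpha}(\log r)^{O(1)}$ of them.

The net chosen in Step 2.6 has no more children than $R$. Put $N_i=|\Pi_i|$ and $\rho=1/(8p\varepsilon)$, so that $m/b_i=\rho^i$. Summing over $\Delta$ and using (3), we get
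$$N_{i+1}\le(\log r)^{O(1)}\left(r^{p-1-\alpha}N_i+r^p\rho^{i(p-1)}\right).$$
The implied constant here does not depend on $\varepsilon$. Since $r=O(\rho\log\rho)$, we can fix $\varepsilon$ so small that the coefficient of $N_i$ is at most $\rho^{p-1}/2$. Induction then gives
$$N_i=O\big((m/b_i)^{p-1}\big).\tag{4}$$
From now on $\varepsilon$ is a constant. $\square$

### (A.5) Proof of Proposition 1

It remains to bound the time. Step 2.2 takes $O(b)$ time per prism, using a cutting of constant size (Chazelle, 1993).

For Step 2.3 we keep, for each flat $F$, the tree of all prisms from rounds $0,\dots,i$ whose interiors meet $F$. Every node has boundedly many children. By (4), all these trees together have at most
$$N_jb_j^{p-2}=O(m^{p-1}/b_j)$$
nodes at depth $j$.

We store convex polygons in balanced search trees, copying paths so that old versions remain available. Two operations then take time logarithmic in the sizes of the polygons. One is clipping a polygon by a line. The other is forming the convex hull of two polygons separated by a line (Overmars and van Leeuwen, 1981).

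*Upward pass.* At each node we compute the convex hull of the polygons $P_\Delta\cap F$ of its descendants at depth $i$. The sections of its children by $F$ are polygons with boundedly many sides and disjoint interiors. Split the hulls of the children successively along the lines through these sides, and merge the pieces in the reverse order. This uses a bounded number of the two operations. At depth $j$ the polygons have $2^{O(i-j+1)}$ vertices, so a node costs $O(i-j+1)$ time. The root receives $Q_F$.

*Downward pass.* At each node $\Delta$ we obtain $Q_F\cap\Delta$ by clipping the polygon of its parent. This polygon has at most two vertices on each side of $\Delta\cap F$. Its other vertices are vertices of $Q_F$ interior to $\Delta$, and by (I1) they come from descendants of $\Delta$. So a node at depth $j$ again costs $O(i-j+1)$ time, and the polygons at depth $i$ have bounded size.

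The total time for Step 2.3 in round $i$ is
$$O\Big(\sum_{j\le i}\frac{m^{p-1}}{b_j}(i-j+1)\Big)=O(m^{p-1}/b_i).$$

Each $Q_\Delta$ is now given as the convex hull of $O(b^{p-2})$ points. Membership in it can be decided in $O(b^{p-2})$ time by linear programming (Megiddo, 1984). Steps 2.4–2.6 need a bounded number of such tests, a bounded number of scans of $G_\Delta$, and constant further work. As $p\ge3$, they cost $O(b^{p-2})$ per prism.

By (4), round $i$ therefore takes $O(m^{p-1}/b_i)$ time. The numbers $b_i$ decrease geometrically to a constant, so all rounds together take $O(m^{p-1})$ time. Step 2.7 takes constant time for each of $O(m^{p-1})$ prisms. $\square$

### (A.6) Proof of Theorem 1 and Corollary 1

Part (a) follows from Lemma 1 and Proposition 1, applied to the $2^p$ simplices of directions.

For the other parts we may assume that $n/k$ exceeds a large constant. A *piece* is a simplex of directions together with a list of at least $2k$ hyperplanes whose $k$-th lowest height equals $q$ on that simplex. It suffices to cover the directions by pieces and apply Proposition 1 to each.

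*Part (b).* For $n$ planes in $\mathbb R^3$, Chan and Tsakalidis (2016) cover all points of level at most $2k$ by $O(n/k)$ vertical triangular prisms. The prisms are unbounded below and have disjoint interiors, and each is crossed by $O(k)$ planes. They are found, with their lists of crossing planes, in $O(n\log n)$ deterministic time.

The bases of these prisms have disjoint interiors. So over an interior point of a base, the $2k$ lowest planes belong to the list of that prism. Intersecting the bases with the simplex of directions and triangulating gives $O(n/k)$ pieces with lists of size $O(k)$. Each costs $O(k^2)$ time and yields $O(k^2)$ halfspaces.

*Part (c).* We iterate shallow cuttings, as in Chan (2000). Matoušek (1992) proved the following for some $\beta=\beta(p)\in(0,1/p]$. Given $N$ hyperplanes and $N^{1-\beta}\le\theta\le N$, one can cover the points of level at most $2\theta$ by $O((N/\theta)^{\lfloor p/2\rfloor})$ possibly unbounded simplices. The interior of each is crossed by at most $\theta$ hyperplanes, and the construction takes $O(N\log N)$ deterministic time.

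Let $C$ be a large constant. Take a piece whose list has size $N>Ck$, and apply this result to the list with $\theta=\max(2k,\lceil N^{1-\beta}\rceil)$. For each simplex, find by scanning the list $G'$ of hyperplanes that pass below at least one of its interior points. Keep the simplex if $|G'|\le3\theta$ and at least $\theta$ hyperplanes pass below its whole interior.

Every simplex with an interior point of level exactly $2\theta$ is kept. Hence the projections of the kept simplices cover the directions of the piece. Over each such projection, the $k$-th lowest member of $G'$ is the $k$-th lowest member of the old list. Intersecting with the old simplex of directions and triangulating gives $O((N/\theta)^{\lfloor p/2\rfloor})$ new pieces. The time is $O(N^{3/2})$, which is $O(N^{\lfloor p/2\rfloor})$.

Apply this to all pieces in stages. One stage multiplies $\sum N^{\lfloor p/2\rfloor}$, summed over the pieces, by at most a constant. It replaces each size $N>Ck$ by sizes at most $\max(6k,N^{1-\beta/2})$. After $O(1+\log\Lambda)$ stages, all sizes are at most $Ck$, and $\sum N^{\lfloor p/2\rfloor}=O(n^{\lfloor p/2\rfloor}\Lambda^c)$. The cost of Proposition 1 over all pieces is of order
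$$\sum N^{p-1}\le(Ck)^{\lceil p/2\rceil-1}\sum N^{\lfloor p/2\rfloor},$$
which proves (c).

For Corollary 1, intersect the $O(nk)$ halfspaces of part (b) in $O(nk\log n)$ time (Preparata and Muller, 1979). For its last statement, apply linear-time linear programming to the list of part (a). $\square$

### (A.7) Proof of Theorem 2

*The data.* Put $N=\lfloor n/k\rfloor\ge p+1$. Let $Z$ be a simplicial polytope with vertices $z_1,\dots,z_N$ and with the origin in its interior. For a small $\eta>0$, put $c_i=1-\eta2^{-i}$, $1\le i\le k$. Take the observations $z_a/c_i$, and place any remaining ones at the origin.

Every closed halfspace that meets a small ball about the origin contains all $k$ observations on some ray. So $\mathcal D_\tau$ contains this ball, also after a small perturbation of the data. Let $Y$ be the compact set of vectors $y$ such that $y^TX_l>1$ for at most $k-1$ observations. By Lemma 1, $\mathcal D_\tau$ is the polar of $\operatorname{conv}Y$. Every vertex of $\operatorname{conv}Y$ therefore gives a facet of $\mathcal D_\tau$.

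*The facets.* Take a facet of $Z$, say with vertices $z_1,\dots,z_p$. Take positive integers $i_1,\dots,i_p$ with $\sum_a(i_a-1)=k-1$, and define $y^*$ by $y^{*T}z_a=c_{i_a}$ for $a\le p$. For small $\eta$, the hyperplane $y^{*T}x=1$ contains exactly $p$ observations and cuts off exactly $k-1$.

Let $y\in Y$ cut off $j_a-1$ observations on ray $a$. Then $y^Tz_a\le c_{j_a}$, and $\sum_{a\le p}j_a\le\sum_{a\le p}i_a$. With $w=\sum_{a\le p}2^{i_a}z_a$, the inequality of arithmetic and geometric means gives
$$y^Tw\le\sum_{a\le p}2^{i_a}-\eta\sum_{a\le p}2^{i_a-j_a}\le\sum_{a\le p}2^{i_a}-\eta p .$$
Equality holds only for $y=y^*$. So $y^*$ is the unique maximizer of $y^Tw$ on $Y$.

Now perturb the data into general position. As the perturbation tends to zero, the sets $Y$ stay bounded and their limit points belong to the original $Y$. They also contain a point $y^{**}\to y^*$, given by the hyperplane through the same $p$ observations. Hence all maximizers of $y^Tw$ tend to $y^*$.

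Near $y^*$, the perturbed $Y$ consists of the vectors that cut off none of these $p$ observations. The vector $w$ is still a positive combination of the $p$ observations. So $y^{**}$ is the unique maximizer, and it gives a facet.

Each facet of $Z$ thus gives $\binom{k+p-2}{p-1}$ facets of $\mathcal D_\tau$, all distinct. A cyclic polytope $Z$ has $\Omega(N^{\lfloor p/2\rfloor})$ facets, which proves the first assertion. For $p=3$ it also gives the time bound $\Omega(nk)$.

*The term $n\log n$.* Let $p=3$. Choose $Z$ with $\lfloor N/3\rfloor$ vertex-disjoint facets, by placing generic triples on small, well separated circles of a sphere. For each of these facets, use the indices $(i,i,k+2-2i)$ with $1\le i\le(k+1)/2$. This gives $\mu=\Omega(n)$ disjoint triples of observations, each spanning the plane of a facet of $\mathcal D_\tau$. Choose the perturbation so that all coordinates are algebraically independent over the field generated by the constants of the algorithm.

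Suppose that the expected time is at most $t$ for every ordering of these observations. We can fix the random bits so that at least half of the $n!$ orderings finish within $2t$ steps. These runs follow at most $3^{2t}$ computation paths. Each path outputs at most $2t$ halfspaces, whose coefficients are fixed rational functions of the input.

Suppose that, for one ordering, an output plane passes through the observations in three given positions. By algebraic independence this is an identity, so it holds for every ordering on that path. A path therefore determines at most $2t$ triples of positions. They must include the positions of all $\mu$ triples above. So at most $(12t)^\mu(n-3\mu)!$ orderings follow one path, and
$$3^{2t}(12t)^\mu\ge\frac{n!}{2(n-3\mu)!}\ge\frac12\Big(\frac n{\mathrm e}\Big)^{3\mu}.$$
Either $t\ge n^2$, or $3^{2t}\ge\frac12\big(n/(12\mathrm e^3)\big)^\mu$. In both cases $t=\Omega(n\log n)$. $\square$
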